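# The sharp rate of randomization inference under absorbing onset with arbitrary baselines and duration-dependent effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each of $N$ units starts a permanent treatment at one of $K$ randomized times. Chen (2026) showed that the $p$-value of a bounded null decays as $K^{-N}$ up to a polylogarithmic factor, provided that the baselines behave like noise around a constant and outcomes do not depend on the duration of treatment. We remove both conditions and determine the exact power of the logarithm. The baselines may be any fixed sequences with variance at most $\sigma^2$ over the onset window, and the effects may vary arbitrarily as long as they exceed the null bound by $\Delta$. The minimax geometric mean of the $p$-value is then
$$K^{-N}(\log K)^{N\{\sigma^2/\Delta^2+o(1)\}}.$$
An explicit finite-sample valid test attains this rate, and no valid test improves on it under any design. For bounded baselines, and for the independent noise considered by Chen, we show that the logarithmic factor can be removed altogether.

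## 1 Introduction

Multiple-baseline experiments and stepped-wedge trials randomize the time at which each unit begins a treatment that is never withdrawn. When the units are few, the number $K$ of admissible onsets limits the evidence. Under independent uniform onsets, no design-based $p$-value can be smaller than $K^{-N}$.

Chen (2026, Theorems 3 and 4) showed that two classical statistics come close to this floor when testing bounded nulls. For the mean contrast, his bound is
$$p\le\beta^{-1}\left\{\frac{1+CN\rho^{-3}(\sigma L_T/\Delta)^2}{K}\right\}^N.\tag{1}$$
Here $\beta$ describes the design, a fraction $\rho$ of the $T$ periods lies on each side of the onset window, $\Delta$ is a constant excess over the null bound, and $L_T^2$ is of order $\log T$ for sub-Gaussian noise.

This theory has three limitations. It requires the sum of the centered baseline over every segment to be of square-root order, which excludes trends and level shifts. It requires treated outcomes to be unaffected by the duration of treatment. Finally, its lower bounds above the floor concern only the two statistics and miss the upper bounds by a power of $\log T$. Chen leaves effects that build up with duration as an open question.

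Other work addresses parts of the problem. Shaikh and Toulis (2021) and Zhang and Zhao (2025) develop conditional randomization tests for staggered adoption. Chen and Liang (2026) estimate effects under arbitrary trends and duration dependence, with intervals justified as the number of independently randomized cases grows. Locating the onset is also a change-point problem. For independent observations, the localization error is known not to grow with the series length (Hinkley, 1970; Verzelen et al., 2023; Hore and Ramdas, 2026). Bairaktari et al. (2026) and Harrison and Leeman (2026) obtain sharp lower bounds for private counting by using a tree of scales to detect a step in arbitrarily dependent noise of small maximum. These results do not give the rate of the $p$-value in the setting studied here.

We obtain three results. First, a monotonicity condition gives finite-sample tests of bounded nulls under no anticipation alone. Second, one such test reaches the rate $K^{-N}$ for every baseline of bounded variance, up to the factor $(\log K)^{N\{\sigma^2/\Delta^2+o(1)\}}$. A lower bound for all tests and designs shows that this exponent is exact, uniformly in $N$ and $T$. Third, the logarithm disappears for bounded baselines and for independent noise, and the factor $N\rho^{-3}$ in (1) can be dropped under Chen's own assumptions.

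Section 2 fixes notation, and Section 3 establishes validity. Section 4 contains the power theory, Section 5 its consequences for planning, and Section 6 a discussion. The proofs are in Sections S1–S4 of the Supplement.

## 2 Framework

### 2.1 Absorbing onset

Units $i=1,\dots,N$ are observed in periods $t=1,\dots,T$. Unit $i$ is treated from period $S_i$ onward. The onsets lie in the window $\mathcal S=\{a+1,\dots,a+K\}$, where $a\ge1$, $K\ge3$ and $a+K\le T$. The vector $\mathbf S$ is drawn from a known design $\mathbb P$, and everything else is fixed unless stated otherwise. We summarize the design by
$$\beta=\Big\{K^N\max_{\mathbf s}\mathbb P(\mathbf S=\mathbf s)\Big\}^{-1},\qquad \upsilon=K\max_{i,s}\mathbb P(S_i=s)\le\beta^{-1}.$$
A design is *balanced* if $\upsilon=1$ and $\beta\ge e^{-N}$.

**Example 1 (Onset designs).** Independent uniform onsets have $\beta=\upsilon=1$. A stepped wedge that randomly assigns $n$ units to each onset has $N!/(n!)^K\ge(K/e)^N$ equally likely assignments, so it is balanced. The case $n=1$ is the permuted-onset design, which the upper bounds of Chen (2026) do not cover. A design that is uniform on a fraction $\beta$ of $\mathcal S^N$ has the same $\beta$ as in that paper.

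### 2.2 Potential outcomes

Let $Y_{it}(s)$ be the outcome of cell $(i,t)$ when unit $i$ has onset $s$; there is no interference between units. Let $y_{it}$ be the baseline, the outcome without treatment. A *table* specifies all these numbers.

**Assumption 1 (No anticipation).** $Y_{it}(s)=y_{it}$ whenever $t<s$.

This is the no-anticipation condition of Athey and Imbens (2022), and one half of Assumption 1 in Chen (2026). We drop the other half. The effect $\tau_{it}(s)=Y_{it}(s)-y_{it}$, defined for $t\ge s$, may therefore depend on $s$ in any way.

### 2.3 Null hypotheses

Given finite bounds $\delta_{it}$, the sharp and bounded nulls are
$$H_\delta:\ \tau_{it}(s)=\delta_{it},\qquad H_{\le\delta}:\ \tau_{it}(s)\le\delta_{it},$$
in each case for all $i$, $s$ and $t\ge s$. We call $\tau_{it}(s)-\delta_{it}$ the *excess*. A function $p$ of the observed data is *valid* under a null if $\mathbb P(p\le\alpha)\le\alpha$ for every $\alpha$ and every table that satisfies the null and Assumption 1.

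### 2.4 Onset weights and the $p$-value

Let $X_i$ be the adjusted row, with entries $X_{it}=Y_{it}(S_i)-\delta_{it}\mathbb 1(t\ge S_i)$.

**Definition 1 (Onset weight).** A function $w:\mathcal S\times\mathbb R^T\to[0,1]$ is an onset weight if $\sum_s w(s,x)\le1$ for every row $x$, and $w(s,x)$ is nondecreasing in $x_t$ for every $t\ge s$.

A weight expresses a guess about the onset from the outcomes alone. It defines
$$p=\min\left[1,\ \Big\{\beta K^N\prod_{i=1}^Nw(S_i,X_i)\Big\}^{-1}\right].\tag{2}$$

## 3 Bounded nulls

**Theorem 1 (Validity without duration irrelevance).** For every design and every onset weight, the $p$-value (2) is valid under $H_{\le\delta}$.

Section S1 gives the short proof. It combines the monotonicity argument of Caughey et al. (2023) with the normalization behind permutation e-values (Koning, 2023; Ramdas and Wang, 2024).

**Remark 1 (Relation to imputation).** Chen (2026, Remark 1) reports that, without duration irrelevance, maximizing the mean-contrast $p$-value over the tables compatible with the null always gives $1$. The test (2) avoids that maximization. Its weights sum to at most one at every row, so the missing outcomes are never imputed.

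## 4 Power with arbitrary baselines

### 4.1 Designs and baselines

Write $\bar y_i$ for the mean of $y_{it}$ over the window.

**Assumption 2 (Variance and excess).** For some $\sigma,\Delta>0$, every unit satisfies $K^{-1}\sum_{t\in\mathcal S}(y_{it}-\bar y_i)^2\le\sigma^2$, and every excess is at least $\Delta$.

Let $\mathcal T(\sigma,\Delta)$ be the set of tables satisfying Assumptions 1 and 2, and put $\lambda=\sigma^2/\Delta^2$. The baseline condition does not depend on the order of the values. It allows trends, level shifts, cycles and isolated large values. A new statistic is needed for this class.

**Example 2 (Failure of the mean contrast).** Take one unit with a uniform onset, $\delta=0$, constant effect $\Delta$, and margins $a\ge\rho T$ and $T-a-K+1\ge\rho T$. Let the baseline be $0$ through period $a$ and $M>\Delta/\rho^2$ afterward. The mean contrast at the split $s$ is
$$\frac{Ma}{s-1}+\Delta\min\left(\frac{T-S+1}{T-s+1},\ \frac{S-1}{s-1}\right).$$
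Increasing $s$ by one lowers the first term by at least $M\rho/T$ and raises the second by at most $\Delta/(\rho T)$. The randomization $p$-value is thus $(S-a)/K$, and the power is at most the level for every $K$.

From now on, we renumber the periods so that $\mathcal S=\{1,\dots,K\}$. The letter $C$ without a subscript denotes a universal constant that may change from line to line.

### 4.2 The multiscale weight

Fix an integer $m\ge8$ and divide the row $x$ by $\Delta$. For $k\ge0$, define
$$\bar x_k(t)=2^{-k}\sum_{u=0}^{2^k-1}x_{t+u},\qquad A_k^{\pm}(s)=4^{-k}\sum_{u,v=0}^{2^k-1}x_{s\pm2^{k+1}+u-v}.$$
The averages $A_k^-(s)$ and $A_k^+(s)$ use periods before and after $s$, at distances strictly between $2^k$ and $3\cdot2^k$. With $z_+=\max(z,0)$, let
$$G_k(s)=\frac1m\Big[\{A_k^-(s)-A_{k+m}^-(s)\}_+^2+\{A_k^-(s)+1-A_k^+(s)\}_+^2\Big],$$
$$F_k(s)=2^{-k}\sum_{t=s-2^{k+2m}}^{s-2^k}\{\bar x_k(t)-A_k^-(s)\}^2+2^{-k}\sum_{t=s}^{s+2^{k+m}-2^k}\{A_k^-(s)+1-\bar x_k(t)\}_+^2.$$
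The term $G_k$ is large if the series rose before $s$ or failed to rise at $s$. The term $F_k$ is small if, at resolution $2^k$, the series is flat before $s$ and elevated after it. Set
$$P_j(s)=\Gamma\sum_{k=0}^{j-1}G_k(s)+m^3\sum_{k=0}^{j-m}F_k(s),\qquad\Gamma=\frac m{m-7}\log(2^m\log_2K),$$
with empty sums equal to zero.

Let $d(s)=\min(s,K+1-s)$. Let $j(s)$ be the largest $j\ge1$ with $2^{j+m+1}\le d(s)$, and put $j(s)=0$ if there is none. The *multiscale weight* is
$$w(s,x)=\frac{d(s)}{4^{m+4}K}\exp\{-P_{j(s)}(s)\}.\tag{3}$$
It uses only periods in $\{1,\dots,K-1\}$, is unchanged by adding a constant to $x$, and does not involve $\sigma$.

**Theorem 2 (Upper bound, arbitrary baselines).** The function (3) is an onset weight. For every design and every table in $\mathcal T(\sigma,\Delta)$, its $p$-value satisfies
$$\mathbb E\log(\beta K^Np)\le\mathcal B:=\upsilon N\left\{\Big(1+\frac Cm\Big)\lambda\log\log K+C\,5^m(1+\lambda)\right\}.$$
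Moreover, $p\le\beta^{-1}K^{-N}e^{\mathcal B/\theta}$ with probability at least $1-\theta$, for every $\theta\in(0,1)$.

The proof, in Section S2, rests on a comparison of two positions. If one looks like an onset at some scale, then any position at about that distance from it has about one unit of $G$-penalty. There are $\log_2K$ scales, so a price of about $\log\log K$ per unit keeps the total weight bounded. At the true onset, the penalty is bounded by a quadratic form in the baseline, whose average over the window is at most $(1+C/m)\lambda$. A fixed baseline can therefore imitate an onset convincingly at only a few positions.

**Remark 2 (Unknown excess).** Take $m=8+\lfloor\frac12\log\log\log K\rfloor$ for $K\ge16$. Then $\mathcal B=\upsilon N\{\lambda+o(1)\}\log\log K$. A convex combination of onset weights is an onset weight, so we may average (3) over all positive rational values of $\Delta$ with fixed positive coefficients. Using a rational just below the true $\Delta$ costs only a constant per unit. One test thus attains this bound for all $(\sigma,\Delta)$.

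**Remark 3 (Gradual effects).** Suppose the excess is at least $\Delta$ only from the $h$th treated period onward, where $h$ divides $K$ and $K/h\ge3$. Split the onsets into residue classes modulo $h$. Within a class, represent the $h$ periods between consecutive onsets by the last of them, apply (3) to this shorter row, and divide by $h$. The result is an onset weight. The classes use disjoint cells of the window, so the proof of Theorem 2 applies with $\upsilon N\log h$ added to $\mathcal B$. A fixed delay does not change the power of the logarithm.

### 4.3 All tests and all designs

**Theorem 3 (Lower bound).** Fix $\sigma,\Delta>0$. There is a sequence $\epsilon_K\to0$, depending only on $\lambda$, such that the following hold for every $N$, $T$, $\delta$ and design.

(a) If $p$ is valid under $H_{\le\delta}$, some table in $\mathcal T(\sigma,\Delta)$ with constant excess $\Delta$ has
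$$\mathbb E\log(K^Np)\ge N(\lambda-\epsilon_K)\log\log K.$$

(b) If $p$ is only valid under $H_\delta$, the same inequality holds for some table in $\mathcal T(\sigma,\Delta)$.

(c) In either case, for fixed $N$ and $x\ge0$,
$$\limsup_{K\to\infty}\ \inf_{\mathcal T(\sigma,\Delta)}\mathbb P\{p\le K^{-N}(\log K)^x\}\le\Pr\{\mathrm{Poisson}(N\lambda)\le x\}.$$

Section S3 proves this with a baseline made of temporary rises of height $\Delta$ and of many different lengths. A typical onset falls inside about $\lambda$ of them. Each rise can be mistaken for the start of treatment, at any of about $\log K$ scales, and each multiplies the number of plausible onsets by that amount. Part (c) shows that no polylogarithmic bound can hold for every realization, as (1) does for regular baselines.

Theorems 2 and 3 together give the main result.

**Corollary 1 (Exact power of the logarithm).** For balanced designs, as $K\to\infty$,
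$$\inf_p\ \sup_{\mathcal T(\sigma,\Delta)}\ \frac1N\,\mathbb E\log(K^Np)=\left\{\frac{\sigma^2}{\Delta^2}+o(1)\right\}\log\log K,$$
uniformly in $N$ and $T$. The infimum is over $p$-values valid under $H_{\le\delta}$. The statement is unchanged if the supremum is restricted to the constant excess $\Delta$.

### 4.4 Baselines that need no logarithm

The baselines in Theorem 3 have bounded variance but no fixed bound on their range. This is essential.

**Proposition 1 (Bounded baselines).** Let Assumption 1 hold and every excess be at least $\Delta$. Suppose $|y_{it}-y_{i0}|\le M$ throughout the window, where period $0$ immediately precedes it. There is an onset weight, depending on $M$ and $\Delta$, for which Theorem 2 holds with $\mathcal B=7\upsilon NM/\Delta$.

We now return to the baselines of Chen (2026). For intervals $I$ before $I'$, let $U_{I,I'}(x)$ count the pairs $(t,t')\in I\times I'$ with $y_{it}<y_{it'}+x$.

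**Proposition 2 (Regular baselines).** Let Assumption 1 hold and every excess be at least $\Delta$. In each case below, an onset weight depending on the stated constants, but not on $\mu_i$ or $F$, achieves the bound.

(a) Suppose $|\sum_{t\in I}(y_{it}-\mu_i)|\le B|I|^{1/2}$ for all $i$ and intervals $I$, and $a\ge16B^2/\Delta^2$. Then, for every realization,
$$p\le\beta^{-1}\{(1+112B^2/\Delta^2)/K\}^N.$$

(b) Suppose $U_{I,I'}(0)/(|I||I'|)$ is within $B\min(|I|,|I'|)^{-1/2}$ of $1/2$, and $\{U_{I,I'}(\Delta)-U_{I,I'}(0)\}/(|I||I'|)$ is within the same distance of $\kappa>0$, for all $i$, $I$ and $I'$. If $a\ge64B^2/\kappa^2$, then, for every realization,
$$p\le\beta^{-1}\{(1+448B^2/\kappa^2)/K\}^N.$$

(c) If the $y_{it}$ are independent and sub-Gaussian with means $\mu_i$ and variance proxy $\sigma^2$, then
$$\mathbb Ep\le\beta^{-1}\{(1+64\sigma^2/\Delta^2)/K\}^N+2Ne^{-a\Delta^2/(32\sigma^2)}.$$

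(d) If the $y_{it}$ are independent with a continuous distribution function $F$, and $\kappa=\int\{F(y)-F(y-\Delta)\}\,dF(y)$, then
$$\mathbb Ep\le\beta^{-1}\{(1+16/\kappa^2)/K\}^N+2Ne^{-a\kappa^2/8}.$$

In (c) and (d), the baselines are independent of $\mathbf S$ and the expectation is over both.

Both propositions are proved in Section S4. Parts (a) and (b) use Assumptions 3 and 4 of Chen (2026), with $B=\sigma_{\max}L_T$ and $B=L_T^R$. They remove his factors $N\rho^{-3}$ and $N\rho^{-8}$. Under his margin condition $a\ge\rho T$, the requirements on $a$ hold eventually whenever his bounds tend to zero. Under the same condition and for fixed $N$ and $\beta$, parts (c) and (d) give $\mathbb Ep=O(K^{-N})$, with no factor of $\log T$.

## 5 Planning an experiment

*Window.* For fixed $N$, $\beta$ and level, the multiscale test has type II error $O(\log\log K/\log K)$ uniformly over $\mathcal T(\sigma,\Delta)$. Widening the window thus gives power tending to one even with one unit and an unknown trend. No observations outside the window are used.

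*Design.* Theorem 3 applies to every design. Independent uniform onsets and balanced stepped wedges therefore attain both the best power of $K$ and the best power of $\log K$.

*Statistic.* Averaging the weights of Theorem 2 and Propositions 1 and 2 costs a constant factor per unit. The analyst need not decide in advance which description of the baseline is correct.

## 6 Discussion

The rate $K^{-N}$ requires neither a noise-like baseline nor duration irrelevance. Without them, the unavoidable loss is a power of $\log K$ whose exponent per unit is the ratio of the baseline variance to the squared excess.

The results concern rates. The constants in (3) are large, and we do not claim that this test improves on the rank sum at the window sizes common in single-case research. It remains open to find the second-order term in Corollary 1, to allow anticipation, and to develop the corresponding theory for quantile nulls.

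## Supplement

### S1 Proof of Theorem 1

Under $H_{\le\delta}$, we have $X_{it}=y_{it}$ for $t<S_i$ and $X_{it}\le y_{it}$ for $t\ge S_i$. Hence $w(S_i,X_i)\le w(S_i,y_i)$. Since $\beta K^N\mathbb P(\mathbf S=\mathbf s)\le1$,
$$\mathbb E\Big\{\beta K^N\prod_iw(S_i,X_i)\Big\}\le\sum_{\mathbf s}\prod_iw(s_i,y_i)\le1.$$
Markov's inequality gives the result. ∎

### S2 Proof of Theorem 2

We work in units of $\Delta$ and extend rows by zero to all of $\mathbb Z$. Periods $t\ge s$ enter (3) only with a negative sign inside positive parts, so $w$ has the required monotonicity. We bound its sum in Steps 1–3 and its value at the true onset in Step 4.

**Step 1: two positions.** Let $k\ge0$ and $j=k+m$. We claim that if $F_k(s_0)\le m^{-2}$ and $2^{j-2}\le|s-s_0|<2^j$, then
$$\sum_{l=k}^{j-4}G_l(s)\ge1-7/m.\tag{4}$$

For $l\ge k$, the quantity $A_l^\pm(s)$ is the mean of $2^l$ consecutive values of $\bar x_l$. Each of these is the mean of $2^{l-k}$ values of $\bar x_k$ spaced $2^k$ apart. Thus $A_l^\pm(s)$ is a convex combination of values $\bar x_k(t)$, with coefficients at most $2^{-l}\le2^{-k}$, whose intervals lie within its own support.

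Put $z=A_k^-(s_0)$. Jensen's inequality and $F_k(s_0)\le m^{-2}$ give two facts about any such average.

- If its support lies in $[s_0-2^{j+m},s_0)$, it is within $1/m$ of $z$.
- If its support lies in $[s_0,s_0+2^j)$, it is at least $z+1-1/m$.

Now let $k\le l\le j-4$, so that $3\cdot2^l<|s-s_0|<2^{l+m}$. If $s>s_0$, the second fact applies to $A_l^-(s)$ and the first to $A_{l+m}^-(s)$. Hence $A_l^-(s)-A_{l+m}^-(s)\ge1-2/m$. If $s<s_0$, the first fact applies to both $A_l^-(s)$ and $A_l^+(s)$. Hence $A_l^-(s)+1-A_l^+(s)\ge1-2/m$. The sum in (4) is therefore at least $(1-3/m)(1-2/m)^2\ge1-7/m$.

**Step 2: one interval.** Let $J=\log_2K$. Let $Z_j$ be the supremum of $\sum_{s\in I}e^{-P_j(s)}$ over integer intervals $I$ with $|I|\le2^j$. For $j\le m$, we have $Z_j\le2^m$. For $j>m$, fix such an $I$, put $k=j-m$, and note that $I$ is covered by $2^m$ intervals of length $2^{j-m}$.

If $F_k(s)>m^{-2}$ for all $s\in I$, then $P_j\ge P_{j-m}+m$ on $I$. The sum over $I$ is then at most $2^me^{-m}Z_{j-m}\le Z_{j-m}$.

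Otherwise choose $s_0\in I$ with $F_k(s_0)\le m^{-2}$. The points with $|s-s_0|<2^{j-2}$ form an interval of length less than $2^{j-1}$. They contribute at most $Z_{j-1}$, because $P_j\ge P_{j-1}$. At every other point of $I$, (4) gives
$$P_j\ge P_{j-m}+\Gamma(1-7/m)=P_{j-m}+\log(2^mJ),$$
so those points contribute at most $Z_{j-m}/J$.

By induction, $Z_j\le2^m(1+1/J)^j\le e\,2^m$ for all $j\le J$.

**Step 3: the window.** The positions with $j(s)=j$ satisfy $d(s)<2^{j+m+2}$, so they are covered by $2^{m+3}$ intervals of length $2^j$. Also,
$$\sum_j\max_{s:\,j(s)=j}d(s)\le K+\sum_{j\ge1:\ 2^{j+m+1}\le K}2^{j+m+2}\le5K.$$
Consequently $\sum_sw(s,x)\le5\cdot2^{m+3}\cdot e\,2^m/4^{m+4}<1$, and $w$ is an onset weight.

**Step 4: the true onset.** Fix a unit. By monotonicity, it suffices to consider the row $y+\Delta\mathbb 1(t\ge s)$ when the onset is $s$. The added step cancels each "$+1$" in $G_k(s)$ and $F_k(s)$.

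Let $\xi=(y-\bar y)/\Delta$ on the window and $\xi=0$ elsewhere, so that $\sum_t\xi_t^2\le K\lambda$. Dropping the positive parts and summing over all $k\ge0$ and $s\in\mathbb Z$ can only increase the penalties. Each term is then the square of a linear filter of $\xi$. We bound these by Parseval's identity, as in the square-function estimates of Jones et al. (1996).

For a frequency $0<|\omega|\le\pi$, put $u_k=2^k|\omega|$ and $\chi_k=\mathbb 1(u_k\le1)$. Let $\widehat A_k$ be the Fourier multiplier of $A_k^-$; that of $A_k^+$ is its complex conjugate. The multipliers of $A_k^-$ and of every shift of $\bar x_k$ have modulus at most $\min(1,\pi/u_k)$. The support of $A_k^-$ gives $|\widehat A_k-1|\le3u_k$. Hence
$$\sum_k|\widehat A_k-\chi_k|\le\pi\sum_k\min(u_k,1/u_k)\le4\pi.$$
We also have $\sum_k|\chi_k-\chi_{k+m}|\le m$ and
$$|\widehat A_k-\widehat A_{k+m}|^2\le|\chi_k-\chi_{k+m}|+3|\widehat A_k-\chi_k|+3|\widehat A_{k+m}-\chi_{k+m}|,$$
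$$\big|\widehat A_k-\overline{\widehat A_k}\big|^2\le4|\widehat A_k-\chi_k|.$$
Summing over $k$ and applying Parseval's identity,
$$\frac1K\sum_{s=1}^K\sum_{k<j(s)}G_k(s)\le\Big(1+\frac{40\pi}m\Big)\lambda.\tag{5}$$

The quantity $F_k$ has at most $2\cdot4^m2^k$ terms, each with coefficient $2^{-k}$. Each filter is a difference of two averages supported within distance $4^m2^k$ of $s$. Its multiplier therefore has modulus at most $\min(2,\ 2\cdot4^mu_k,\ 2\pi/u_k)$. The squares of these bounds sum over $k$ to at most $Cm$, so
$$\frac1K\sum_{s=1}^K\sum_{k\le j(s)-m}F_k(s)\le Cm4^m\lambda.\tag{6}$$

Since $d(s)\ge s(K+1-s)/K$, the average of $\log\{K/d(s)\}$ over the window is at most $2$. Moreover, $\Gamma\le(1+56/m)(\log\log K+m)$ and $m^44^m\le C5^m$. Together with (5) and (6), this shows that the average of $-\log w$ over the $K$ onsets is at most $\mathcal B/(\upsilon N)$.

Finally, $\log(\beta K^Np)\le\sum_i-\log w(S_i,X_i)$. The right side is nonnegative and has expectation at most $\mathcal B$. This gives the first bound, and Markov's inequality gives the second. ∎

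### S3 Proof of Theorem 3

Fix $\lambda'\in(0,\lambda)$ and let $K$ be large. Set
$$r=\lceil\log K\rceil,\qquad b=r^3,\qquad J=\Big\lfloor\frac{\log K}{2\log b}\Big\rfloor,\qquad\nu=\lambda'/J.$$
Then $J\le r$, $b^J\le\sqrt K$ and $\log J\sim\log\log K$. Let $U_j$ be the set of integers in $[b^j/r,\ b^j-b^j/r)$, so that $|U_j|=(1-2/r)b^j$. Steps 1–3 concern one unit. The symbols $\Pr$ and $\mathrm E$ include the auxiliary randomness introduced below.

**Step 1: a random baseline.** A *cluster* of order $j\in\{1,\dots,J\}$ with origin $o\in\mathbb Z$ is the random function
$$c=\mathbb 1_{[o,o+b^j)}+\sum_{l=1}^{j-1}c_l.$$
Its *children* $c_l$ are independent, and $c_l$ is a cluster of order $l$ with origin uniform on $o+U_l$.

By induction, $c$ vanishes outside $[o,o+b^j)$, and $c_l$ vanishes outside $[o+b^l/r,\ o+2b^l)$. The latter intervals are disjoint. It follows that the origins of a cluster and of all its descendants are distinct, that $c\le j$, and that
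$$\sum_tc(t)^2\le b^j+2J^2b^{j-1}\le(1+2/r)b^j.$$

Let $\Pi$ be a Poisson process of independent clusters, with mean number $\nu/|U_j|$ of order $j$ at each origin in $\mathbb Z$. Put $y=\Delta\sum_{c\in\Pi}c$. Then
$$\operatorname{Var}(y_t)\le\Delta^2\lambda'\,\frac{1+2/r}{1-2/r}.$$
The fourth cumulant of $y_t$ is at most $J^2\Delta^2\operatorname{Var}(y_t)$, and $y_t$ and $y_{t'}$ are independent when $|t-t'|\ge b^J$. Apply Chebyshev's inequality to $K^{-1}\sum_{t\in\mathcal S}(y_t-\mathrm Ey_t)^2$, which dominates the variance in Assumption 2. The probability $\gamma$ that $y$ violates the variance bound is thus $O(J^2K^{-1/2})$.

**Step 2: a row with many explanations.** Independently of $\Pi$, draw $o$ uniformly from $\{1-K,\dots,K\}$. Let
$$c_*=\mathbb 1_{[o,\infty)}+\sum_{l=1}^Jc_l,\qquad z=y+\Delta c_*,$$
where the children $c_l$ of $o$ are generated as above.

Each set $v=\{j_1>\dots>j_k\}\subseteq\{1,\dots,J\}$ defines a path. Start at $o_1=o$, and let $o_{h+1}$ be the origin of the order-$j_h$ child of $o_h$. Write $s_v=o_{k+1}$. The positions $s_v$ are distinct.

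For $h\le k$, let $c^{(h)}$ be $\mathbb 1_{[o_h,o_h+b^{j_h})}$ plus those children of $o_h$ whose order is below $j_h$. Given the path, these are independent clusters of orders $j_h$ and origins $o_h$. Define
$$y^v=y+\Delta\sum_{h\le k}c^{(h)},\qquad D^v=c_*-\sum_{h\le k}c^{(h)},$$
so that $z=y^v+\Delta D^v$. We claim that
$$D^v_t=0\ \text{ for }t<s_v,\qquad D^v_t\ge1\ \text{ for }t\ge s_v.\tag{7}$$

This is immediate for $k=0$. For $k\ge1$, with $b^{j_0}=\infty$, the function $D^v$ is the sum of three kinds of terms:

- the cluster of order $j_k$ with origin $s_v$;
- the indicators of $[o_h+b^{j_h},\ o_h+b^{j_{h-1}})$ for $h\le k$;
- the children of each $o_h$, $h\le k$, whose order exceeds $j_h$.

Summing the offsets along the path gives $s_v-o_h<(1-1/r)b^{j_h}+2b^{j_h-1}\le b^{j_h}$. All terms of the second and third kinds start at or after the corresponding $o_h+b^{j_h}$, so $D^v$ vanishes before $s_v$. Since $o_h<o_{h+1}$, the interval $[s_v,s_v+b^{j_k})$ and the intervals of the second kind, taken in the order $h=k,\dots,1$, overlap successively and cover $[s_v,\infty)$. This proves (7).

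The list also shows that, given the path, $D^v$ is independent of $\Pi$ and of the $c^{(h)}$.

**Step 3: change of measure.** Fix $s\in\mathcal S$. A *chain of type $v$* ending at $s$ is a tuple of clusters in $\Pi$, of orders $j_1,\dots,j_k$, whose origins satisfy $o_{h+1}-o_h\in U_{j_h}$ with $o_{k+1}=s$. Attach to each chain a fresh draw $D$ from the conditional law of $D^v$ given this path.

The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) states that, for a Poisson process $\Pi$ with intensity $\mu$ and any $f\ge0$,
$$\mathrm E\sum_{(x_1,\dots,x_k)\text{ distinct in }\Pi}f(\Pi,x_1,\dots,x_k)=\int\mathrm Ef(\Pi+x_1+\dots+x_k,\ x_1,\dots,x_k)\,d\mu^k,$$
where $\Pi+x$ denotes $\Pi$ with the point $x$ added. Whatever the offsets along the path, their sum is less than $K$, so $s_v=s$ has conditional probability $1/(2K)$. The offsets are uniform on the sets $U_{j_h}$, whereas the intensities are $\nu/|U_{j_h}|$. Therefore, for every $\phi\ge0$,
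$$\mathrm E\{\mathbb 1(s_v=s)\phi(y^v,D^v)\}=\frac{\nu^{-|v|}}{2K}\,\mathrm E\sum_{\text{chains of type }v}\phi(y,D).\tag{8}$$

Select one chain as follows. Start at $s$. For $j=1,\dots,J$ in turn, check whether $\Pi$ has a cluster of order $j$ whose origin lies in the current position minus $U_j$. If so, select one by a fixed rule and move to its origin. Different orders are independent, so the length $R(s)$ of this chain is $\mathrm{Binomial}(J,1-e^{-\nu})$.

Let $D(s)$ be the draw attached to the selected chain. It satisfies (7) with $s$ in place of $s_v$. Summing (8) over $v$ and keeping only the selected chain gives
$$\mathrm E\sum_v\mathbb 1(s_v=s)\phi(y^v,D^v)\ge\frac1{2K}\,\mathrm E\{\nu^{-R(s)}\phi(y,D(s))\}.\tag{9}$$

**Step 4: validity.** Make the construction independently for every unit and independently of $\mathbf S$.

For part (a), the alternative table has baselines $y_i$ and constant excess $\Delta$. For part (b), it has baselines $y_i$ and excess $\Delta D_{it}(s)$, which is at least $\Delta$ by (7). We compare each with a null table whose baselines are $z_i$.

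For part (a), if $s=s_v$ for some path of unit $i$, set
$$Y_{it}(s)=y^v_{it}+\Delta+\delta_{it}\qquad(t\ge s).$$
At every other onset, set $Y_{it}(s)=z_{it}+\delta_{it}$ for $t\ge s$. By (7), this table satisfies $H_{\le\delta}$. At onset $s_v$, its adjusted row is $y_i^v+\Delta\mathbb 1(t\ge s_v)$.

For part (b), use the table satisfying $H_\delta$. At onset $s_v$, its adjusted row is $z_i=y_i^v+\Delta D_i^v$.

In both cases, the null table at onset $s_v$ produces the data that the alternative produces from the pair $(y^v,D^v)$. For each unit, at most one path ends at a given onset. Validity at the null table, followed by (9) for each unit and averaging over $\mathbf S$, yields
$$\mathrm E\{\nu^{-R}\,\mathbb 1(p\le\alpha)\}\le\alpha(2K)^N\qquad(\alpha>0).$$
Here $R=\sum_iR_i(S_i)$, and $p$ is computed under the alternative table.

**Step 5: conclusion.** Condition each baseline on the variance bound, and denote the resulting law by $\Pr^*$. The alternative table now belongs to $\mathcal T(\sigma,\Delta)$. For large $K$, we have $\gamma\le1/3$, so
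$${\Pr}^*(p\le\alpha,\ R=k)\le\alpha(3K)^N\nu^k.\tag{10}$$
Also $\mathrm E^*R\ge N\{J(1-e^{-\nu})-J\gamma\}=N\{\lambda'-o(1)\}$.

Put $V=p\,(3K)^N\nu^R2^{R+1}$. By (10), $\Pr^*(V\le u)\le\sum_{k\ge0}u2^{-k-1}=u$, and hence $\mathrm E^*\log V\ge-1$. It follows that
$$\mathrm E^*\log(K^Np)\ge\mathrm E^*R\,\log\frac1{2\nu}-N\log3-2\ge N\{\lambda'-o(1)\}\log\log K.$$
The $o(1)$ term is free of $N$, $T$, the design and the test. Some fixed table attains at least this average. Letting $\lambda'\uparrow\lambda$ sufficiently slowly proves (a) and (b).

For (c), take $\alpha=K^{-N}(\log K)^x$. Since $\nu=(\log K)^{-1+o(1)}$, summing (10) over the integers $k>x$ gives $\Pr^*(p\le\alpha,\ R>x)\to0$. Under $\Pr^*$, the count $R$ converges in distribution to $\mathrm{Poisson}(N\lambda')$. Letting $\lambda'\uparrow\lambda$ completes the proof. ∎

### S4 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $n=\lfloor2M/\Delta\rfloor$. For $\ell=1,\dots,n+1$, partition $\{1,\dots,K\}$ into *level-$\ell$ blocks* by cutting between $t$ and $t+1$ whenever $x_t\ge x_0-M+\ell\Delta$. Each partition refines the next.

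Within the level-$\ell$ block of $s$, let $L_\ell$ count the positions at most $s$, and let $R_\ell$ count those above $s$. Define
$$Q_\ell(s)=\prod_{G}\left\{1-\Big(\frac{|G|}{s-\min G+1}\Big)^2\right\},$$
where the product runs over the level-$\ell$ blocks lying entirely before $s$, and set
$$w(s,x)=\mathbb 1(L_{n+1}=s,\ R_1=0)\prod_{\ell=1}^n\Big(\frac{L_\ell}{L_\ell+R_{\ell+1}}\Big)^2Q_\ell(s).$$
The quantities $L_\ell$ and $Q_\ell$ depend only on periods before $s$, and raising a later value cannot increase any $R_\ell$. Thus $w$ is monotone.

To bound its sum, consider a random search that starts in the first level-$(n+1)$ block. From a level-$(\ell+1)$ block $H$, scan its level-$\ell$ blocks from left to right. On reaching $G$, enter it with probability $\{|G|/(\max H-\min G+1)\}^2$. After entering a level-$1$ block, output its last position.

If the indicator in $w$ equals one, the search passes the blocks before $s$ at level $\ell$ with probability at least $Q_\ell(s)$. It then enters the block of $s$ with probability at least $\{L_\ell/(L_\ell+R_{\ell+1})\}^2$. So it outputs $s$ with probability at least $w(s,x)$, and $\sum_sw(s,x)\le1$.

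Now let $s$ be the true onset. The baseline has no cut at level $n+1$, and $x_s\ge x_0-M+\Delta$, so the indicator equals one. The values of $L_\ell$ and $Q_\ell$ are those of the baseline. Every level-$\ell$ cut of the baseline at $t\ge s$ is a level-$(\ell+1)$ cut of $x$. Hence $L_\ell+R_{\ell+1}$ is at most the size of the baseline's level-$\ell$ block containing $s$.

A baseline block of size $g$ therefore contributes at most $2\sum_{u=1}^g\log(g/u)\le2g$ to $\sum_s-\log w$ through the squared ratio. Through $Q_\ell$, it contributes at most
$$\sum_{u\ge1}-\log\Big\{1-\Big(\frac g{g+u}\Big)^2\Big\}\le g\int_1^\infty-\log(1-u^{-2})\,du=2g\log2.$$
Summing over blocks and levels, the average of $-\log w$ is at most $(2+2\log2)n\le7M/\Delta$. The last paragraph of Section S2 now applies. ∎

**Proof of Proposition 2.** Let $g$ be a nondecreasing function determined by the $a$ periods before the window, and let $\zeta>0$. We use the normalized likelihood-ratio form familiar from Shiryaev (1963):
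$$\frac1{w(s,x)}=1+\sum_{u=1}^{s-1}\exp\Big\{\zeta\sum_{t=u}^{s-1}g(x_t)\Big\}+\sum_{u=s+1}^K\exp\Big\{-\zeta\sum_{t=s}^{u-1}g(x_t)\Big\}.$$
This function is monotone and sums to one over $s$, so it is an onset weight. By monotonicity, we may take the excess to be $\Delta$.

In (a) and (c), take $g(x)=x-\hat\mu-\Delta/2$ and $\eta=\Delta/4$, where $\hat\mu$ is the unit's pre-window mean. In (b) and (d), take $g(x)=\hat F(x)-(1+\kappa)/2$ and $\eta=\kappa/4$, where $\hat F(x)$ is the fraction of its pre-window values below $x$.

In (a) and (b), every interval $I$ of length $n$ in the window satisfies
$$\max\Big\{\sum_{t\in I}g(y_t),\ -\sum_{t\in I}g(y_t+\Delta)\Big\}\le B'\sqrt n-\eta n\le\frac{B'^2}{2\eta}-\frac{\eta n}2,$$
with $B'=B$ in (a) and $B'=2B$ in (b). For (a), this follows from $|\hat\mu-\mu_i|\le B/\sqrt a\le\Delta/4$. For (b), compare $I$ with the pre-window interval, and use $n/\sqrt{\min(a,n)}\le\sqrt n+n/\sqrt a$ and $2B/\sqrt a\le\kappa/4$. With $\zeta=\eta/B'^2$,
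$$1/w\le1+2e^{1/2}\sum_{n\ge1}e^{-n\eta^2/(2B'^2)}\le1+7B'^2/\eta^2.$$
Substitution in (2) proves (a) and (b).

In (c), the event $|\hat\mu-\mu_i|>\eta$ has probability at most $2e^{-a\Delta^2/(32\sigma^2)}$. In (d), the inequality $\Pr(\sup|\hat F-F|>\eta)\le2e^{-2a\eta^2}$ of Massart (1990) gives the bound $2e^{-a\kappa^2/8}$. Condition on $\mathbf S$ and on pre-window data outside these events.

The variables $g(y_t)$ and $-g(y_t+\Delta)$ then have means at most $-\eta$; in (d), this uses $\mathrm EF(y_t)=1/2$ and $\mathrm EF(y_t+\Delta)=1/2+\kappa$. They are sub-Gaussian with variance proxy $v^2$, where $v=\sigma$ in (c) and $v=1/2$ in (d). With $\zeta=\eta/v^2$,
$$\mathrm E(1/w)\le1+2\sum_{n\ge1}e^{-n\eta^2/(2v^2)}\le1+4v^2/\eta^2.$$
Multiply over the independent units, and use $p\le1$ on the exceptional events. ∎
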